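# The Size of Markov Abstractions of Heterogeneous Populations of Thermostatically Controlled Loads with Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work bounds, from above and below, the number of states that a Markov chain abstraction needs in order to predict the expected power of a heterogeneous population of Thermostatically Controlled Loads (TCL). The noise is Gaussian with small intensity $\nu$, and the loads and the abstraction share a time step $h\ll\nu^2$. The horizon $T_d$ lies between two cycles and $\nu^{-2}$, and the initial temperatures lie in the dead-band, away from its ends. The loads are sorted into cells by period, at resolution $\nu/\sqrt{T_d}$, and by ON time, at resolution $\nu$. For a fixed error $\epsilon$, it suffices to use $O(\nu^{-2})$ states per occupied cell. Conversely, for small $\epsilon$, the size of every Markov abstraction is at least $\nu^{-2+O(\epsilon\log(1/\epsilon))}$ times the number of cells needed to hold half of the loads. For large, evenly spread populations and $T_d=\nu^{-2}$, the least size is $\Theta(\nu^{-4})$ if only the thermal capacitance varies. If the resistance also varies, it lies between $\nu^{-5+O(\epsilon\log(1/\epsilon))}$ and $O(\nu^{-5})$, whichever other parameters vary.

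## 1. Introduction

Populations of Thermostatically Controlled Loads (TCL) can provide regulation services to the grid, provided their total power can be predicted with a model of manageable size [4, 10]. A common model assigns the loads to finitely many bins and propagates the occupancies by a stochastic matrix [8].

Esmaeil Zadeh Soudjani and Abate [7] derive such models as formal abstractions with explicit error bounds. For heterogeneous populations they offer two constructions. Averaging gives a small model with no error guarantee. Clustering, also used in [14], comes with a guarantee in [7], but spends a separate chain on each element of a partition of the parameter space. The simulations in [7] suggest that clustering is necessary under large heterogeneity, and better bounds and alternative treatments of heterogeneity are left as future work. The effects of noise and heterogeneity on bin models are studied further in [11].

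Proving that clustering is necessary requires ruling out every way of sharing states among different loads. The available lower bounds do not achieve this. The rate-distortion bounds of [5] concern abstractions that contain all trajectories of a deterministic system. The results of [1, 2, 6, 12] limit the precision of a single hitting time or a single oscillation.

The closest result is due to Baumann and Linnhoff-Popien [3]: a continuous-time chain with $n$ states has fewer than $2(n-1)/(\pi Q)$ eigenvalue pairs whose ratio of frequency to decay rate exceeds $Q$. Two obstacles remain. First, an approximate model need not have such eigenvalues, since a long acyclic chain has real spectrum and can still produce an oscillating output. Second, loads with equal periods and different ON times oscillate at the same frequencies.

This article shows that clustering is nearly optimal among Markov abstractions for evenly spread populations, under small noise, fast sampling and small error (cf. Assumption 1). The clusters must be formed according to two quantities, the period and the ON time, which need different resolutions. Each cluster then costs about $\nu^{-2}$ states, and these costs add up.

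The first obstacle is removed by an inequality for the resolvent of an arbitrary stochastic matrix. The second is removed by extracting from any accurate abstraction a family of precise clocks, labelled by the loads, and showing that each state serves few labels. For heterogeneous capacitance at the horizon $\nu^{-2}$, the upper and lower bounds agree up to constants. In the other cases they differ by a power of $\nu$ whose exponent vanishes with the error.

Section 2 sets up the problem. Section 3 constructs the abstraction, and Section 4 gives the lower bounds. Section 5 evaluates the construction on the parameters used in [7]. The proofs are collected in the Appendix.

## 2. Markov Abstractions of a Population of TCL

### 2.1. Model of a Single TCL

As in [7], a cooling TCL with temperature $\theta$ and mode $m\in\{0,1\}$ evolves as

$$
\theta(t+1)=a\,\theta(t)+(1-a)\big(\theta_a-m(t)RP_{rate}\big)+w(t),\qquad a=e^{-\lambda h},\quad \lambda=\frac1{RC}.
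$$

The next mode $m(t+1)$ is $0$ if $\theta(t)<\theta_-$, is $1$ if $\theta(t)>\theta_+$, and is $m(t)$ otherwise. The variables $w(t)$ are independent centred Gaussians with standard deviation $\sigma=\nu\sqrt h$.

The parameter $\alpha=(\theta_-,\theta_+,\theta_a,R,C,P_{rate})$ belongs to a fixed compact set $\Gamma$, on which $R,C>0$ and

$$\theta_a-RP_{rate}<\theta_-<\theta_+<\theta_a .$$

Put $y=\theta_a-\theta$ in mode $0$ and $y=\theta-\theta_a+RP_{rate}$ in mode $1$. The *nominal* dynamics are the noise-free, continuous-time ones. During a nominal sojourn in one mode, $y$ decays from a value $y_s$ to a threshold $y_e$. To this sojourn we associate

$$
D=\frac1\lambda\log\frac{y_s}{y_e},\qquad V=\frac{y_e^{-2}-y_s^{-2}}{2\lambda^3},\qquad \mu=D-\frac{\lambda\nu^2V}{2}. \tag{2.1}
$$

Let $D_0,D_1$ be the durations of the complete OFF and ON sojourns. The period is $\Pi=D_0+D_1$, and its maximum over $\Gamma$ is $\Pi_{\max}$.

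Fix any $d\in(0,1]$ with $20d\le D_0,D_1$ on $\Gamma$. An initial state $s=(m,\theta)$ in the dead-band is *admissible* if its nominal time to the first switch lies in $[4d,D_m-4d]$.

**Assumption 1.** The horizon satisfies $2\Pi_{\max}\le T_d\le\nu^{-2}$. The quantities $\nu$ and $h/\nu^2$ are sufficiently small, depending only on $\Gamma$, $d$ and the error $\epsilon$.

Rescaling the temperatures covers any fixed multiple of the horizon $\nu^{-2}$. It also covers noise levels that differ among loads by bounded factors.

We write $K,c$ for positive constants that depend only on $\Gamma$ and $d$, and $K_\epsilon,c_\epsilon$ if they also depend on $\epsilon$. Their values may change between occurrences. Terms $o(1)$ are uniform as $\nu\to0$ and $h/\nu^2\to0$. Norms are maximum norms and the matrix norms they induce.

### 2.2. Abstractions and Their Size

Consider $n_p$ loads with parameters in $\Gamma$ and a common power consumption in the ON mode. A *Markov abstraction of size $n$* consists of:

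- an $n\times n$ stochastic matrix $P$;
- an output vector $H\in[0,1]^n$;
- a probability vector $p_{j,s}$ for each load $j$ and each admissible initial state $s$.

It is *$\epsilon$-accurate* if, for all admissible $s_1,\dots,s_{n_p}$ and all integers $0\le t\le T_d/h$,

$$
\Big|\frac1{n_p}\sum_j\mathbb E[m_j(t)\mid s_j]-\mathbf X_0^TP^tH\Big|\le\epsilon,\qquad \mathbf X_0=\frac1{n_p}\sum_jp_{j,s_j}. \tag{2.2}
$$

This is the type of guarantee established in [7], and it constrains only the total power. Both the averaged and the clustered models of [7] are Markov abstractions. In general, however, the states need not represent temperatures and may be shared among loads in any way. We denote by $n^*$ the least size of an $\epsilon$-accurate abstraction.

Partition the $(\Pi,D_1)$-plane into a grid of *cells*, with side $\nu/\sqrt{T_d}$ along $\Pi$ and side $\nu$ along $D_1$. Let $\mathcal N$ be the number of cells occupied by the population. Let $\mathcal N_{1/2}$ be the least number of cells that together contain at least half of the loads.

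## 3. Abstraction via Clustering of Periods and ON Times

Let $S_k$ be the physical time of the $k$-th switch of a load, and let $u_k$ be its nominal value. Let $\mu^{(j)},V^{(j)}$ be the quantities (2.1) for the $j$-th nominal sojourn, where the first sojourn begins at the initial temperature.

**Lemma 3.1.** *The Kolmogorov distance between the law of $S_k$ and the Gaussian law with mean $\sum_{j\le k}\mu^{(j)}$ and variance $\nu^2\sum_{j\le k}V^{(j)}$ is $o(1)$. This holds uniformly over $\Gamma$, over admissible initial states, and over $k$ up to any fixed multiple of $\nu^{-2}$.*

The lemma explains the shape of the cells. Noise blurs the $k$-th switch by about $\nu\sqrt k$. An error in the period accumulates linearly in $k$, whereas an error in the ON time at a fixed period does not accumulate.

For a representative load and each mode $m$, take the quantities (2.1) of the complete sojourn. Choose points $y_e=y_0<\dots<y_{M_m}=y_s$ with equally spaced squares, and set

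$$
M_m=\Big\lceil\frac{\lambda(y_s^2-y_e^2)}{2\nu^2}\Big\rceil,\qquad b_i=\frac{\mu}{\lambda D}\log\frac{y_i}{y_{i-1}}. \tag{3.1}
$$

The state $(m,i)$, for $1\le i\le M_m$, has output $m$. It moves to $(m,i-1)$ with probability $h/b_i$ and otherwise stays put. Here $(m,0)$ stands for $(1-m,M_{1-m})$.

The randomness of the holding times thus reproduces the process noise. This follows the standard principle of matching means and variances in Markov chain approximations [9].

**Theorem 3.2.** *Under Assumption 1, for every $\epsilon>0$ and every population,*

$$n^*\le K_\epsilon\,\mathcal N\,\nu^{-2}.$$

*The bound is attained by a disjoint union of chains (3.1), which is $\epsilon$-accurate for each load separately.*

By comparison, the error bound in [7] requires bins of width $O(\epsilon\sigma h/T_d)$. Under Assumption 1, that amounts to at least order $T_d\nu^{-4}$ states per cluster.

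## 4. Lower Bounds for Arbitrary Markov Abstractions

### 4.1. Resonances and Hitting Times of a Finite Markov Chain

The constants in this subsection are absolute. For a stochastic matrix $P$, put

$$\mathcal R(\xi)=\|(e^{\mathrm i\xi}I-P)^{-1}\|,$$

with the value $\infty$ at eigenvalues.

**Theorem 4.1.** *For every $n\times n$ stochastic matrix, every $\omega\in(0,1]$ and every $\gamma\ge\omega^2$,*

$$
\operatorname{meas}\{\xi\in[\omega,2\omega]:\mathcal R(\xi)\ge1/\gamma\}\le K\,n\gamma^2/\omega .
$$

In words, each separate resonance of width $\gamma$ near the frequency $\omega$ costs order $\omega/\gamma$ states. Unlike the count in [3], this does not require the resonance to come from a nearby eigenvalue.

**Corollary 4.2.** *Let $\tau$ be the hitting time of an absorbing state in a chain with $n$ states and any initial distribution. If $0<\sqrt T\le v\le T$, then*

$$
\mathsf P(|\tau-T|\le v)\le K\sqrt n\;\frac vT\,\log^2\frac{2T}{v}.
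$$

Norris, Peres and Zhai [12] bound $\mathsf P(\tau=t)$, for large $t$, by $\sqrt{2n}/t$ for reversible chains and by $n/t$ for general ones. Our application needs the factor $\sqrt n$ without reversibility, but only over a window.

### 4.2. Heterogeneity in the Period

Let $\mathcal N^\Pi_{1/2}$ be the least number of intervals $[j\nu^2,(j+1)\nu^2)$ that together contain the periods of at least half of the loads.

**Theorem 4.3.** *There is $\epsilon_0>0$, depending only on $\Gamma$ and $d$, with the following property. Under Assumption 1, if $\epsilon\le\epsilon_0$ and $T_d=\nu^{-2}$, then every population satisfies*

$$n^*\ge c_\epsilon\,\mathcal N^\Pi_{1/2}\,\nu^{-2}.$$

If only $C$ varies, as in the experiments of [7], then $D_1/\Pi$ is constant and $\mathcal N^\Pi_{1/2}\ge\mathcal N_{1/2}/2$. In that case Theorems 3.2 and 4.3 match whenever $\mathcal N_{1/2}$ and $\mathcal N$ are comparable.

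### 4.3. General Heterogeneity

The main result also accounts for the ON times, and it holds for all horizons in Assumption 1.

**Theorem 4.4.** *There are $\epsilon_0,K_0>0$, depending only on $\Gamma$ and $d$, with the following property. Under Assumption 1, if $\epsilon\le\epsilon_0$, then every population satisfies*

$$
n^*\ge\mathcal N_{1/2}\;\nu^{-2+K_0\epsilon\log(1/\epsilon)} .
$$

The proof attaches to the abstraction an observer with $O(\log(1/\nu))$ states. With probability $\nu^{O(\epsilon\log(1/\epsilon))}$, the observer stops very close to the first switch, and the subsequent output identifies the cell of the load. Corollary 4.2 then applies to the states that serve each cell.

**Corollary 4.5.** *Let Assumption 1 hold with $\epsilon\le\epsilon_0$, and write $\epsilon'=K_0\epsilon\log(1/\epsilon)$. Draw the loads independently from a fixed distribution on $\Gamma$. Almost surely, the following bounds hold for all sufficiently large $n_p$, with constants that may also depend on the distribution.*

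1. *If only $C$ varies, and it has a bounded density, then*
$$c_\epsilon\sqrt{T_d}\,\nu^{-3+\epsilon'}\le n^*\le K_\epsilon\sqrt{T_d}\,\nu^{-3}.$$
*For $T_d=\nu^{-2}$, moreover, $n^*=\Theta(\nu^{-4})$.*

2. *If $(R,C)$ has a uniformly bounded conditional density given the other parameters, then*
$$c_\epsilon\sqrt{T_d}\,\nu^{-4+\epsilon'}\le n^*\le K_\epsilon\sqrt{T_d}\,\nu^{-4}.$$
*For $T_d=\nu^{-2}$, this reads $c_\epsilon\nu^{-5+\epsilon'}\le n^*\le K_\epsilon\nu^{-5}$.*

**Remark 1.** The lower bounds also apply to the switched Markov models used for set-point control in [7], since a constant set-point is one of their inputs. They are not claimed for reduced linear models whose state matrix is no longer stochastic.

## 5. Comparison with the Case Study

The small-noise homogeneous example of [7] has $RC=72000$ s, $h=10$ s and $\nu=10^{-3}\ {}^\circ\mathrm C/\sqrt{\mathrm s}$. The pair $(y_s,y_e)$ equals $(12.25,11.75)$ in the OFF mode and $(16.25,15.75)$ in the ON mode. Formula (3.1) gives $84+112=196$ states, where the formal abstraction in [7] uses $1404$.

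The probabilities $h/b_i$ are not small for these values, so the following calculation is only an illustration. A line of $M$ equal stages with total mean $D$ has variance $D^2/M-Dh$. Equating this with $\nu^2V$ gives $M\approx65$ in the OFF mode and $M\approx74$ in the ON mode. These values are close to the $70$ bins per mode that were found in [7] by empirical tuning of the model of [8]. This suggests that the tuning matched the dispersion caused by the bins to the physical noise.

## 6. Conclusions and Future Work

Under small noise, fast sampling and small error, the size of a Markov abstraction of an evenly spread TCL population is governed by its periods and ON times. Clustering along these two quantities is nearly optimal, and the remaining parameters cost only a constant factor.

The factor $\nu^{K_0\epsilon\log(1/\epsilon)}$ between Theorems 3.2 and 4.4 is not removed here, so the exact exponent at a fixed error is not determined in general. Coarser sampling and upper bounds under time-varying set-points also remain to be studied.

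## 7. Appendix: Proofs of the Statements

Square brackets denote evaluation at a physical time, as in $m[u]=m(\lfloor u/h\rfloor)$. The nominal mode at time $u$ is $\bar m(u)$.

### 7.1. The Upper Bound

**Proof of Lemma 3.1.** Give each sojourn its own independent noise sequence, which does not change the law of the process. Counting steps from the start of sojourn $j$, we have

$$y(t)=a^t\big(y(0)+W_t\big),\qquad W_t=\pm\sum_{i<t}a^{-i-1}w(i).$$

The sojourn lasts $\tau+1$ steps, where $\tau$ is the first time with $y(\tau)<y_e$. Put

$$O_j=|y(\tau)-y_e|+|y(\tau+1)-y_e|,\qquad O_0=0,$$

so that $|y(0)-y_s|\le O_{j-1}$. Let $\bar t=\lfloor(D+1)/h\rfloor$ and $W^*=\max_{t\le\bar t}|W_t|$. Call the sojourn *regular* if $W^*\le\sqrt\nu$ and $O_j\le\nu$.

Condition on a past in which all sojourns were regular. The Gaussian maximal inequality gives $\mathsf P(W^*>x)\le2e^{-cx^2/\nu^2}$.

Given $\tau=t$ and the path up to time $t-1$, the variable $y(t)$ is a Gaussian with mean at least $y_e-Kh$, conditioned to lie below $y_e$. By log-concavity of the Gaussian tail, its undershoot is stochastically dominated by $Kh+|w(0)|$. Therefore

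$$\mathbb EO_j\le K\nu\sqrt h=o(\nu^2),\qquad \mathsf P(O_j>\nu)\le Ke^{-c/h}.$$

In particular, the first $O(\nu^{-2})$ sojourns are all regular with probability $1-o(1)$.

Define

$$Z_j=\frac{W_{\tau\wedge\bar t}}{\lambda y_s},\qquad G_j=\frac{W_{\lfloor D/h\rfloor}}{\lambda y_s}.$$

The $G_j$ are independent centred Gaussians with variances $\nu^2V^{(j)}(1+O(h))$. In a regular sojourn we have $\tau\le\bar t$. Taking logarithms in $y(\tau)=a^\tau(y(0)+W_\tau)$ then yields

$$
(\tau+1)h=D+Z_j-\tfrac\lambda2Z_j^2+O\big(|Z_j|^3+O_{j-1}+O_j+h\big).
$$

It follows that $\mathbb E|(\tau\wedge\bar t)h-D|\le K\nu$. By optional stopping, $Z_j-G_j$ has conditional mean zero and conditional variance at most $K\nu^3$.

For the sojourns after the first irregular one, redefine $Z_j=G_j$ and $O_j=0$. The error terms, summed over $j\le k$, then have the following $L^1$ norms:

- $\sum(Z_j-G_j)$ has norm $O(\nu^{3/2}\sqrt k)$;
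- $\sum(Z_j^2-G_j^2)$ has norm $O(\nu^{5/2}k)$;
- $\sum(G_j^2-\nu^2V^{(j)})$ has norm $O(\nu^2\sqrt k+\nu^2hk)$;
- the remainders have total norm $o(\nu^2)k$.

Since $\nu\sqrt k$ is bounded, each of these is $o(\nu\sqrt k)$. Hence $S_k=\sum\mu^{(j)}+\sum G_j+o(\nu\sqrt k)$ in probability. The Gaussian sum has standard deviation of order $\nu\sqrt k$, which proves the claim. ∎

The mean in Lemma 3.1 differs from $u_k$ by $O(\nu^2k)$. Consequently, for $u\le\nu^{-2}$,

$$
|\mathbb Em[u]-\bar m(u)|\le\epsilon\qquad\text{whenever}\quad \min_k|u-u_k|\ge K_\epsilon\nu\sqrt{1+u}. \tag{7.1}
$$

**Proof of Theorem 3.2.** Fix a small $\eta>0$. Split the loads of each cell into clusters, within which

$$|\Pi-\Pi'|\le\eta\nu/\sqrt{T_d},\qquad |D_1-D_1'|\le\eta\nu,\qquad\|\alpha-\alpha'\|\le\eta .$$

The number of clusters per cell is bounded in terms of $\eta$ and $\Gamma$. Use one chain (3.1) for a representative of each cluster. Each chain has $O(\nu^{-2})$ states.

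The physical holding times of this chain are independent multiples of geometric variables. They have means $b_i\asymp\nu^2$, variances $b_i^2(1-o(1))$, and third absolute moments $O(\nu^6)$. The means over one mode sum to $\mu$. Moreover, for $1\le l\le M_m$,

$$
\sum_{i\le l}b_i^2=(1+o(1))\frac{\nu^2}{2\lambda^3}\sum_{i\le l}\frac{y_i^2-y_{i-1}^2}{y_i^4}=(1+o(1))\,\nu^2\,\frac{y_e^{-2}-y_l^{-2}}{2\lambda^3}.
$$

Assign a load with initial state $s$ to a state of the same mode whose mean time to switch is within $O(\nu^2)$ of the load's own $\mu^{(1)}$. Admissibility ensures that such a state exists.

By the Berry–Esseen theorem, the $k$-th switching time of the chain is within $o(1)$ of a Gaussian in Kolmogorov distance. Its variance agrees with that in Lemma 3.1 up to a factor $1+O(\eta)+o(1)$. For $k\le K_\epsilon T_d$, the two means differ by at most

$$
K\big(\nu^2+k\eta\nu/\sqrt{T_d}+\eta\nu+k\eta\nu^2\big)\le(K_\epsilon\eta+o(1))\,\nu\sqrt k .
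$$

The $k$-th switching times of the chain and of the load are thus within $K_\epsilon\eta+o(1)$ in Kolmogorov distance.

Fix $u\le T_d$ and put $S_0=0$. The relevant Gaussians have bounded variances, and their means are at least $10d$ apart. So there are indices $k_-<k_+\le K_\epsilon T_d$, with $k_+-k_-\le K_\epsilon$, such that both processes satisfy $S_{k_-}\le u<S_{k_+}$ with probability at least $1-\epsilon/4$.

Up to $\epsilon/4$, each expected mode is therefore a sum of at most $K_\epsilon$ terms $\mathsf P(S_k\le u)-\mathsf P(S_{k+1}\le u)$, over the same indices for both processes. Taking $\eta$ small enough in terms of $\epsilon$ completes the proof. ∎

### 7.2. Resonances and Hitting Times

All constants in this subsection are absolute. Given $P$ and $\omega$, define

$$
G=\sum_{t\ge0}(1-\omega)^tP^t,\qquad \pi_x=\frac1{2G_{xx}}\le\frac12,\qquad P_\zeta=\operatorname{diag}(1-\pi_x+\pi_x\zeta)\,P .
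$$

Thus $P_\zeta$ describes a chain in which each visit to $x$ is *marked* with probability $\pi_x$, and each mark carries the complex weight $\zeta$. The next lemma is a probabilistic version of the polygon argument of [6]. The marks serve to count the distinct states visited.

**Lemma 7.1.** *There is $c_0>0$ with the following property. Let $\ell\ge1$ be an integer with $\ell\omega\le c_0$, and put $r=e^{-1/\ell^2}$. For $|\zeta|\le r$, $\xi\in[\omega,2\omega]$ and $g\in\mathbb C^n$,*

$$\|(e^{\mathrm i\xi}I-P_\zeta)g\|\ge\frac{c_0\omega}{\ell}\|g\|.$$

**Proof.** Suppose the inequality fails, and normalize so that $g(x_0)=1=\|g\|$. Run the marked chain $x_t$ from $x_0$. Let $\chi_t$ indicate a mark at time $t$, and put

$$N_t=\sum_{i<t}\chi_i,\qquad t_0=\Big\lceil\frac1{100\omega}\Big\rceil,\qquad t_1=\Big\lceil\frac5\omega\Big\rceil,\qquad\vartheta=\frac{c_0}\ell .$$

*Many states produce many marks.* Let $\tau$ be an independent time with $\mathsf P(\tau\ge t)=(1-\omega)^t$. Once $x$ is visited by time $\tau$, its number of visits up to $\tau$ is geometric with mean $G_{xx}$. None of these visits is marked with probability

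$$\frac{1-\pi_x}{\pi_xG_{xx}+1-\pi_x}\le\frac23 .$$

Among the first $\ell$ distinct states visited by time $\tau$, the expected number that remain unmarked is therefore at most $2\ell/3$. By Markov's inequality, the probability of visiting at least $\ell$ states with at most $\ell/6$ marks is at most $4/5$.

For small $c_0$ we have $\mathsf P(t_0\le\tau<t_1)\ge0.95$. Hence, with probability at least $0.15$,

$$
\#\{x_0,\dots,x_{t_0}\}<\ell\qquad\text{or}\qquad N_{t_1}>\ell/6. \tag{7.2}
$$

*An approximate martingale.* Let $Y_t=e^{-\mathrm i\xi t}\zeta^{N_t}g(x_t)$. Then $Y_0=1$ and $|Y_t|\le1$, and each conditional mean increment has modulus at most $\vartheta\omega$. Every stopping time $\varsigma\le t_1$ thus satisfies $\mathbb E\operatorname{Re}Y_\varsigma\ge1-6\vartheta$. Using this bound and expanding $|Y_{t+1}|^2-|Y_t|^2$, we obtain

$$
\mathbb E|1-Y_\varsigma|^2\le12\vartheta,\qquad \mathbb E\big(1-r^{N_{t_1}}\big)\le6\vartheta,\qquad \mathbb E\sum_{t<t_1}|Y_{t+1}-Y_t|^2\le12\vartheta .
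$$

Put

$$Z_t=e^{-\mathrm i\xi t}\zeta^{N_t}\big(e^{-\mathrm i\xi}g(x_{t+1})-g(x_t)\big).$$

This equals $Y_{t+1}-Y_t$ when $\chi_t=0$. That event has probability at least $1/2$, given the path and the earlier marks. Hence $\mathbb E\sum_{t<t_1}|Z_t|^2\le24\vartheta$. Also,

$$|Y_{t+1}-Y_t-Z_t|\ge\chi_t\,|1-\zeta|\,|Y_{t+1}|.$$

For small $c_0$, Markov's inequality now shows that, with probability at least $0.9$,

$$
\max\Big\{\max_{t\le t_1}|1-Y_t|^2,\ \ 1-r^{N_{t_1}},\ \ \sum_{t<t_1}|Z_t|^2,\ \ N_{t_1}|1-\zeta|^2\Big\}\le K\vartheta. \tag{7.3}
$$

*The contradiction.* Take an outcome that satisfies both (7.2) and (7.3). Then $N_{t_1}\le2Kc_0\ell<\ell/6$, so fewer than $\ell$ states are visited by time $t_0$. Moreover, for $t\le t_1$,

$$|1-\zeta^{N_t}|\le N_{t_1}|1-\zeta|\le2Kc_0 .$$

Thus $g(x_{t_0})=e^{\mathrm i\xi t_0}+O(\sqrt{c_0})$, which gives $|g(x_{t_0})-g(x_0)|\ge1/200$.

Erasing loops leaves a path from $x_0$ to $x_{t_0}$ that uses fewer than $\ell$ of the original transitions. Each of them satisfies $|g(x_{t+1})-g(x_t)|\le\xi+2|Z_t|$. By the Cauchy–Schwarz inequality,

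$$\frac1{200}\le2\ell\omega+2\sqrt{K\vartheta\ell}\le2c_0+2\sqrt{Kc_0}.$$

This is false for small $c_0$. ∎

**Proof of Theorem 4.1.** If $\gamma>c_0\omega/2$, the trivial bound $\omega$ suffices. Otherwise take $\ell=\lfloor c_0\omega/(2\gamma)\rfloor$. Since $\omega^2\le\gamma$, Lemma 7.1 applies.

We use Bernstein's classical reflection argument. Let $f_1,f_2$ be polynomials of degree at most $n$. Suppose that $f_2$ has no zero in $|\zeta|\le r$, and that $|f_1|\le|f_2|$ on $|\zeta|=r$. The polynomial $(\zeta/r)^n\overline{f_1(r^2/\bar\zeta)}$ has modulus $|f_1|$ on that circle. Dividing it by $f_2$ and applying the maximum principle at $\zeta=r^2$ gives

$$r^n|f_1(1)|\le|f_2(r^2)|. \tag{7.4}$$

Define

$$B(z)=r^n\frac{\det(zI-P)}{\det(zI-P_{r^2})}.$$

Since $\|P_{r^2}\|<1$, this function is analytic on $|z|\ge1$, including at infinity. For $|z|>1$, apply (7.4) with $f_1=f_2=\det(zI-P_\zeta)$. This gives $|B(z)|\le1$.

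For $z=e^{\mathrm i\xi}$ with $\xi\in[\omega,2\omega]$, keep the same $f_2$ and take

$$f_1=\frac{c_0\omega}{\ell}\,p^T\operatorname{adj}(zI-P_\zeta)\,g,\qquad \|p\|_1\le1,\quad\|g\|\le1.$$

Lemma 7.1 verifies the hypotheses of (7.4). It follows that $|B(e^{\mathrm i\xi})|\,\mathcal R(\xi)\le\ell/(c_0\omega)\le1/(2\gamma)$, except at eigenvalues of $P$, where $B$ vanishes. Hence $|B|\le1/2$ on the set in the theorem.

Now let $z_0=1/(1-\omega)$. For $\zeta\in[0,1]$ we have $0\le P_\zeta\le P$ entrywise, so

$$
-\frac{d}{d\zeta}\log\det\big(I-(1-\omega)P_\zeta\big)\le\sum_x\pi_x(G_{xx}-1)\le\frac n2 .
$$

Integrating over $[r^2,1]$ gives $B(z_0)\ge e^{-2n/\ell^2}$.

The harmonic measure of the exterior of the unit disc, seen from $z_0$, has density at least $c/\omega$ on the arc $[\omega,2\omega]$. The function $\log|B|$ is subharmonic and nonpositive. The measure of the set in the theorem is therefore at most $K\omega n/\ell^2\le Kn\gamma^2/\omega$. ∎

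We shall use the following window twice. For integers $k,L\ge1$, let $\psi$ be the law of a sum of $k$ independent uniform variables on $\{0,\dots,L-1\}$. With $Q=e^{-\mathrm i\xi}P$ and $A=L^{-1}\sum_{t<L}Q^t$, we have

$$
\sum_t\psi(t)Q^t=A^k,\qquad\|(I-Q)A\|\le\frac2L,\qquad\|A\|\le\min\Big\{1,\frac{2\mathcal R(\xi)}L\Big\}. \tag{7.5}
$$

**Proof of Corollary 4.2.** Let $q$ be the probability in question, and let $M=T/v$. We may assume that $M$ is large and that $q\ge1/M$. Take $k=\lceil3\log_2M\rceil$ and $L=\lfloor2T/k\rfloor+1$.

The sequence $\psi$ is symmetric and unimodal, with centre within $k/2$ of $T$. Its maximum lies between $1/(2T+1)$ and $1/L$, and its increments are at most $L^{-2}$ in modulus. Thus $\psi(t)\ge1/(3T)$ for $|t-T|\le2v$. Put

$$F(\xi)=\sum_t\psi(t)\,\mathsf P(\tau=t+1)\,e^{-\mathrm i\xi t}=p^T(P-I)A^k\mathbf e,$$

where $p$ is the initial distribution and $\mathbf e$ is the indicator of the absorbing state.

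The Fejér integral $v\int_{-1/v}^{1/v}(1-v|\xi|)e^{\mathrm i\xi x}\,d\xi$ is nonnegative, and it is at least $1/2$ for $|x|\le2v$. Since $|F|$ is even, it follows that

$$v\int_0^{1/v}|F(\xi)|\,d\xi\ge\frac q{12T}.$$

Also $|F|\le k/(2T)$. So, with $\omega_0=q/(24kv)$, we have $|F|\ge q/(24T)$ on a subset of $[\omega_0,1/v]$ of measure at least $\omega_0$.

On this subset, (7.5) gives $\|(P-I)A\|\le\xi+2/L\le2/v$. If $\mathcal R(\xi)<L/4$ held at one of its points, we would obtain $|F(\xi)|\le2^{2-k}/v<q/(24T)$. Hence $\mathcal R\ge L/4$ throughout the subset.

Apply Theorem 4.1 with $\gamma=4/L$ to the bands with $\omega=2^j\omega_0\le1/v$. This is allowed because $\omega^2\le1/T\le\gamma$. Summing over the bands gives

$$\omega_0\le\frac{Knk^2}{T^2\omega_0},$$

that is, $q\le K\sqrt n\,k^2v/T$. ∎

### 7.3. The Lower Bounds

Fix an $\epsilon$-accurate abstraction of size $n$. For load $j$, put

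$$
E_j(u,s)=p_{j,s}^TP^{\lfloor u/h\rfloor}H-\mathbb E\big[m_j[u]\mid s\big],\qquad \bar E_j(u)=\sup_s|E_j(u,s)|,
$$

where $s$ ranges over the admissible states. Choose $T_\epsilon=c_\epsilon\nu^{-2}\le\nu^{-2}$ so that the distance required in (7.1) is at most $\epsilon d$ for $u\le T_\epsilon$.

The next lemma shows that the errors of individual loads are small on average, so cancellation among loads cannot help the abstraction.

**Lemma 7.2.** *For $u\le\min\{T_d,T_\epsilon\}$, we have $n_p^{-1}\sum_j\bar E_j(u)\le3\epsilon$.*

**Proof.** The initial states in (2.2) can be chosen separately for each load. The average over $j$ of $\sup_sE_j-\inf_sE_j$ is therefore at most $2\epsilon$.

On the nominal cycle, the inadmissible initial phases form two separated arcs of length $8d$. The initial phases that place time $u$ at least $d$ inside an ON interval form an arc of length at least $18d$. One of these is admissible. By (7.1) and $H\le1$, it gives $\inf_sE_j\le\epsilon$.

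Similarly, the OFF intervals and $H\ge0$ give $\sup_sE_j\ge-\epsilon$. Hence $\bar E_j\le\sup_sE_j-\inf_sE_j+\epsilon$. ∎

Once a load and its initial state are fixed, we write $x$ for the abstract chain started from $p_{j,s}$, and $f[u]=\mathbb EH(x[u])$.

**Proof of Theorem 4.3.** Choose $b>0$ such that $\sin(\pi D_1/\Pi)/\pi\ge2b$ on $\Gamma$. Take $\epsilon_0\le b/10$, a fixed $k$ with $2^{-k}\le b$, and $L=\lfloor T_\epsilon/(kh)\rfloor$.

By Lemma 7.2, at least half of the loads satisfy $\sum_t\psi(t)\bar E_j(th)\le6\epsilon$. For such a load and any admissible initial state, (7.1) gives

$$\sum_t\psi(t)\,|f[th]-\bar m(th)|\le8\epsilon .$$

Let $\xi=2\pi h/\Pi$. Since $Lh\to\infty$ and $h\to0$,

$$\Big|\sum_t\psi(t)e^{-\mathrm i\xi t}\,\bar m(th)\Big|=\frac{\sin(\pi D_1/\Pi)}{\pi}+o(1).$$

The same sum with $f$ in place of $\bar m$ thus has modulus at least $b$. By (7.5), $\mathcal R(\xi)\ge L/4$. The function $1/\mathcal R$ is $1$-Lipschitz, so $\mathcal R\ge L/8$ within distance $4/L\asymp h\nu^2$ of $\xi$.

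The union of these neighbourhoods has measure at least $c_\epsilon\mathcal N^\Pi_{1/2}h\nu^2$. It lies in boundedly many dyadic bands with $\omega\asymp h$. Theorem 4.1 applies with $\gamma=8/L$, because $h/\nu^2$ is small. It yields

$$\mathcal N^\Pi_{1/2}\,h\nu^2\le K_\epsilon\, n\,h\nu^4. \qquad ∎$$

**Proof of Theorem 4.4.** Take $\epsilon_0\le1/10$ and set

$$
\rho=\nu^{1-\epsilon},\qquad\beta=4\log\frac1\epsilon,\qquad k_*=\Big\lfloor\min\Big\{\frac{T_d}{2\Pi_{\max}},\ \nu^{-2+4\epsilon}\Big\}\Big\rfloor,\qquad\Delta_i=2^{-i}d .
$$

Start every load in the OFF mode, with its first nominal switch at a common time $u_1\in[4d,5d]$.

*Step 1: test intervals.* Let $r_0\in(d/2,d]$ be $h$ times a power of two. Put $r_i=2^{-i}r_0$, and let $\Lambda$ be the first index with $r_\Lambda\le\rho$. To each load associate the following $O(\log(1/\nu))$ intervals.

- **(a)** The intervals $[u_1-r_i,u_1+r_i]$, for $0\le i\le\Lambda$.
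- **(b)** The intervals of length $3k_i\Delta_i$ centred at $u_1+k_i\Pi$, for all $i\ge0$ with $\Delta_i\ge2\rho/(\epsilon\sqrt{k_*})$. Here $k_i\in[\kappa_i/2,\kappa_i]$ is an integer common to all loads, and $\kappa_i=\min\{2^i,k_*\}$.
- **(c)** The intervals of length $3\Delta_i$ centred at $u_1+D_1$, for all $i\ge0$ with $\Delta_i\ge\rho/\epsilon$.

In family (b), for small $\nu$, we have $\rho\sqrt{k_*}/\epsilon\le k_i\Delta_i\le d$.

Let $e(I)$ be the average of $|f-\bar m|$ over an interval $I$. The times excluded in (7.1) form an $o(1)$ fraction of each test interval. Hence $e(I)$ is at most $2\epsilon$ plus the average of $\bar E_j$ over $I$.

Choose $u_1$ and the $k_i$ independently and uniformly at random. A uniform point of a test interval then has density at most $K/\kappa$, supported in $[0,(\kappa+1)\Pi_{\max}]$. Here $\kappa=\kappa_i$ in family (b), and $\kappa=1$ otherwise. These bounds do not depend on the load.

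By Lemma 7.2, the population average of $e(I)$ therefore has expectation at most $K\epsilon$. We can thus fix $u_1$ and the $k_i$ so that at least half of the loads satisfy

$$\sum_Ie(I)\le K\epsilon\log(1/\nu). \tag{7.6}$$

Call these loads *good*. They occupy at least $\mathcal N_{1/2}$ cells. The procedures in Steps 2 and 3 are the same for all loads.

*Step 2: an observer that detects the first switch.* The observer has levels $0,\dots,\Lambda$ and starts at level $0$. While the abstract chain is in state $x$, the observer moves from level $i$ to level $i+1$ at the continuous-time rate

$$\frac\beta{r_i}\Big((P^{r_i/h}H)(x)+\epsilon\Big).$$

It stops on leaving level $\Lambda$. Let $\tau$ be the first sampling step at which it has stopped. Before $\tau$, the sampled pair of abstract state and level is a time-homogeneous Markov chain on $n(\Lambda+1)$ states.

Let $\mathcal A$ be the event that every level $i$ is left during $I_i=[u_1-r_i,u_1-r_i/2)$. On $\mathcal A$ we have $|\tau h-u_1|\le\rho$.

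Condition on the whole path $x$. Let $A_i$ and $B_i$ be the integrals of the rate of level $i$ over $I_{i-1}$ and $I_i$, respectively, where $I_{-1}=[0,u_1-r_0)$. Then

$$\mathsf P(\mathcal A\mid x)\ge\prod_{i=0}^\Lambda e^{-A_i}\big(1-e^{-B_i}\big).$$

We have $A_0\le K_\epsilon$. Write $e_i=e([u_1-r_i,u_1+r_i])$. Since $\mathbb E(P^{r_i/h}H)(x[u])=f[u+r_i]$, we get $\mathbb EA_i\le\beta(2e_i+\epsilon)$ for $i\ge1$. In the same way,

$$B_i=\tfrac\beta2(1-\delta_i+\epsilon),\qquad\text{with }\ \delta_i\in[0,1]\ \text{ and }\ \mathbb E\delta_i\le4e_i .$$

The quantity $-\log(1-e^{-B_i})$ is convex in $\delta_i$. Its values at $\delta_i=0$ and $\delta_i=1$ show that it is at most $\epsilon+\beta\delta_i$. Consequently,

$$
\mathbb E\big[-\log\mathsf P(\mathcal A\mid x)\big]\le K_\epsilon+K\beta\sum_{I\text{ in (a)}}\big(\epsilon+e(I)\big). \tag{7.7}
$$

*Step 3: identifying the cell after the observer stops.* We use a binary search that tolerates wrong answers, in the spirit of [13]. It reads only the path after $\tau$, so its memory will not enter the count of states.

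Shift the nested grids $\Delta_i\mathbb Z$ by a common uniform variable on $[0,d]$. Guess uniformly one of the boundedly many level-$0$ intervals that meet $[20d,\Pi_{\max}]$.

For each index $i$ of family (b), let $z_i$ be the midpoint of the current interval, and read the value $o_i=H(x[\tau h+k_iz_i])$. Keep the lower half of the interval with probability $\epsilon+(1-2\epsilon)o_i$. Otherwise keep the upper half.

Consider the branch of intervals that contain $\Pi$. On this branch, $z_i-\Pi$ is uniform on $[-\Delta_i/2,\Delta_i/2]$. Almost surely, the lower half is the correct one exactly when $o_i^*=\bar m(u_1+k_iz_i)$ equals $1$. By convexity, the negative logarithm of the probability of a correct decision is at most

$$2\epsilon+\beta|o_i-o_i^*|.$$

Fix the path $x$ and a value of $\tau$ with $|\tau h-u_1|\le\rho$, and average over the grid shift. The query time is uniform on a subinterval that makes up one third of the corresponding test interval $I$. The nominal mode at that time differs from $o_i^*$ with probability at most $\rho/(k_i\Delta_i)\le\epsilon$. The average of $|o_i-o_i^*|$ is therefore at most $\epsilon+3\mathcal E(I)$, where

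$$\mathcal E(I)=\frac1{|I|}\int_I\big|H(x[u])-\bar m(u)\big|\,du .$$

This bound does not depend on $\tau$. Since $H\in[0,1]$ and $\bar m\in\{0,1\}$, we also have $\mathbb E\mathcal E(I)=e(I)$.

Search for $D_1$ in the same way. This second search uses the indices of family (c) and the query times $\tau h+z_i$, and it exchanges the roles of ON and OFF.

The two searches produce a rectangle with sides at most $2\rho/(\epsilon\sqrt{k_*})$ and $\rho/\epsilon$. Since $k_*\ge c\nu^{4\epsilon}T_d$, this rectangle meets at most $K_\epsilon\nu^{-4\epsilon}$ cells. Output one of them uniformly at random, and call it $Y$.

Apply Jensen's inequality first over the grid shifts and then over the path $x$. Together with (7.7), this shows that a load in the cell $\mathsf c$ satisfies

$$
-\log\mathsf P(\mathcal A,\ Y=\mathsf c)\le K_\epsilon+4\epsilon\log\frac1\nu+K\beta\sum_I\big(\epsilon+e(I)\big).
$$

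By (7.6), for small $\nu$ every good load therefore satisfies

$$
\mathsf P\big(|\tau h-u_1|\le\rho,\ Y=\mathsf c\big)\ge q,\qquad q=\nu^{K\epsilon\log(1/\epsilon)}. \tag{7.8}
$$

*Step 4: counting states.* For each of the $n(\Lambda+1)$ joint states $z$, let $\phi_z(\mathsf c)$ be the probability, starting from $z$, that the observer stops and the output is $\mathsf c$. Define

$$\mathcal S_{\mathsf c}=\{z:\phi_z(\mathsf c)\ge q/2\}.$$

Since $\sum_{\mathsf c}\phi_z(\mathsf c)\le1$ for every $z$,

$$\sum_{\mathsf c}|\mathcal S_{\mathsf c}|\le\frac{2n(\Lambda+1)}q. \tag{7.9}$$

Take a good load in the cell $\mathsf c$. By the strong Markov property, the probability of visiting a state outside $\mathcal S_{\mathsf c}$ before $\tau$ and still producing the output $\mathsf c$ is at most $q/2$. By (7.8), with probability at least $q/2$ the joint chain stays in $\mathcal S_{\mathsf c}$ and stops within $\rho$ of $u_1$. In particular, $\mathcal S_{\mathsf c}$ is nonempty.

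Restrict the joint chain to $\mathcal S_{\mathsf c}$, adding one absorbing state for stopping and one for leaving $\mathcal S_{\mathsf c}$. Apply Corollary 4.2 with $T=u_1/h$ and $v=\rho/h$. Its hypothesis holds for small $\nu$, because $h\le\nu^2$. We obtain

$$|\mathcal S_{\mathsf c}|\ge\frac{c\,q^2}{\rho^2\log^4(1/\nu)} .$$

Summing over the cells that contain good loads and using (7.9) gives

$$n\ge\frac{c\,q^3\,\mathcal N_{1/2}}{\nu^{2-2\epsilon}\log^5(1/\nu)} .$$

For small $\nu$ and a suitable $K_0$, this implies the claimed bound. ∎

**Proof of Corollary 4.5.** In the first case, $\Pi$ and $D_1$ are fixed multiples of $C$. The distribution thus occupies $O(\sqrt{T_d}/\nu)$ cells, each with probability $O(\nu/\sqrt{T_d})$.

In the second case, fix the other parameters. Then $D_0$ is proportional to $RC$, while $D_1/D_0$ depends only on $R$ and has a strictly negative derivative. The map $(R,C)\mapsto(\Pi,D_1)$ is therefore injective, with Jacobian bounded away from zero on $\Gamma$. Hence the distribution occupies $O(\sqrt{T_d}/\nu^2)$ cells, each with probability $O(\nu^2/\sqrt{T_d})$.

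By the law of large numbers, $\mathcal N$ and $\mathcal N_{1/2}$ are eventually both of order $\sqrt{T_d}/\nu$ in the first case, and of order $\sqrt{T_d}/\nu^2$ in the second. Theorems 3.2, 4.3 and 4.4 give the stated bounds. ∎
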